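# A short proof of the guarantees of randomized multilevel Monte Carlo for repeatedly nested expectations

Claude

*Autonomous unpublished manuscript*

## Abstract

Syed and Wang introduced READ, an unbiased estimator of repeatedly nested expectations with finite variance and finite expected cost. Their analysis rests on the Marcinkiewicz–Zygmund inequality. We give a short, self-contained proof that avoids this inequality and keeps the same estimator, parameter range and moments. READ only averages $2^n$ samples at a time, and the theorem only concerns moments of order $2^j$. Squaring the average of two halves gives Pascal's recurrence in $(n,j)$, as an inequality, and this suffices. Changing one estimate gives the Lipschitz version of the theorem, for a wider range of parameters. We also identify an integrability condition that is missing from the original statements, and show that it is necessary and sufficient.

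## 1. Introduction

Ordinary Monte Carlo estimates an expectation to root-mean-square error (rMSE) $\varepsilon$ from $\mathcal O(\varepsilon^{-2})$ evaluations of the integrand. It does not apply directly when the integrand contains further expectations. Given a process $(y^{(0)},\dots,y^{(D)})$ with law $\pi$ and real functions $g_0,\dots,g_D$, put

$$
\begin{aligned}
\gamma_D(y^{(0:D-1)})&=\mathbf E\big[g_D(y^{(0:D)})\mid y^{(0:D-1)}\big],\\
\gamma_d(y^{(0:d-1)})&=\mathbf E\big[g_d\big(y^{(0:d)},\gamma_{d+1}(y^{(0:d)})\big)\mid y^{(0:d-1)}\big],\qquad 0\le d<D.
\end{aligned}
$$

The number $\gamma_0$ is a repeatedly nested expectation. Examples include values of optimal stopping problems and measures of credit risk. If every expectation is replaced by a sample mean, the cost is of order $\varepsilon^{-(D+2)}$ for smooth $g_d$ (Rainforth et al., 2018).

Syed and Wang (2023) restored the cost $\mathcal O(\varepsilon^{-2})$ for every fixed $D$. Their main result, Theorem 2.2, says that their recursive estimator READ is unbiased and has finite expected cost and finite variance. Their Theorem 2.4 is a version for Lipschitz $g_d$. The proofs quote the Marcinkiewicz–Zygmund inequality, which is usually derived from symmetrization and Khintchine's inequality. They then deduce a conditional form of it, run a separate moment calculation for each theorem, and identify the mean through the law of large numbers.

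Our proof is simpler in three respects.

- **The Marcinkiewicz–Zygmund inequality is not needed.** For the main theorem we replace it by the triangle inequality applied to $(U+V)^2=U^2+V^2+2UV$. This loses a factor polynomial in the level $n$, which is harmless in a geometric series.
- **One series controls both the moment and the bias.** No separate limit theorem is used.
- **The estimator is analyzed once**, for a fixed function of one real variable. The two theorems differ only in how the series is bounded.

As printed, both theorems of Syed and Wang lack an integrability assumption on the level-zero term of the estimator, and they are false without one. Section 2.3 gives a counterexample and the missing condition. The theorems' own conclusions imply this condition, so we prove them in every instance in which they are true.

Section 2 presents the estimator and the results, numbered as in the original paper from Theorem 2.2 on. Section 3 contains two remarks. The remaining proofs are in the Appendix. The whole proof of the main theorem consists of Proposition 2.1, Lemma A.1 and Appendix B.

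### 1.1. Related work

Randomized multilevel Monte Carlo (rMLMC) is due to McLeish (2011) and Rhee and Glynn (2015). The one-step estimator of Section 2.1 is that of Blanchet and Glynn (2015), and Zhou et al. (2023) applied it recursively to optimal stopping. From these works and from Syed and Wang (2023) we keep the telescoping sum, the cancellation of the linear Taylor term, and the backward induction on depth. More recently, Sun, Wang and Blanchet (2026) analyzed truncated and derandomized variants in the Lipschitz case, using the von Bahr–Esseen inequality. Şen, Hu and Kuhn (2026) extended READ to truncated levels, vector-valued integrands and optimization.

Lemma A.1 is weaker than known moment bounds, for which see also Dharmadhikari, Fabian and Jogdeo (1968). Its merit is its proof, which combines two old devices: squaring to pass from $L^p$ to $L^{2p}$ (Cotlar, 1955), and comparing a sum with its two halves (Doob, 1953, Chapter V, §7). Lemma A.2, used only in the Lipschitz case, is the inequality of von Bahr and Esseen (1965) with a worse constant. We include its standard proof.

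### 1.2. Notations

Each $y^{(d)}$ takes values in $\mathbf R^M$. We write $y^{(0:d)}=(y^{(0)},\dots,y^{(d)})$, and $y^{(0:-1)}$ is empty. All functions are measurable, and $\|X\|_p=(\mathbf E|X|^p)^{1/p}$. A subscript $\pi$, as in $\mathbf E_\pi$ or $\|\cdot\|_{\pi,p}$, means that we average over both the trajectory and the algorithm's randomness. The law $\mathsf{Geo}(r)$ gives mass $r(1-r)^n$ to each integer $n\ge0$.

For an i.i.d. sequence $X_1,X_2,\dots$, let $\bar X_n$ be the mean of the first $2^n$ terms. For $n\ge1$, let $\bar X_n^{\mathsf O}$ and $\bar X_n^{\mathsf E}$ be the means of the odd- and even-indexed terms among these. They are independent copies of $\bar X_{n-1}$, and their average is $\bar X_n$. When $\mu=\mathbf EX_1$ exists, put

$$Z_n=\bar X_n-\mu .$$

### 1.3. Assumptions

We assume that $y^{(d)}$ can be sampled exactly from its conditional law given $y^{(0:d-1)}$. For $d<D$, we use the two regularity conditions of Syed and Wang on the last argument of $g_d$:

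- **LBS** (bounded second derivative): $|\partial_z^2g_d(y,z)|\le K_d$ for all $y,z$.
- **LBL** (Lipschitz): $|g_d(y,x)-g_d(y,z)|\le L_d|x-z|$ for all $y,x,z$.

## 2. Algorithm, estimator, and theoretical results

### 2.1. Preliminary analysis

Fix $g:\mathbf R\to\mathbf R$ and an i.i.d. sequence $(X_i)$. Let $r=1-2^{-k}$ with $k>0$, and let $N\sim\mathsf{Geo}(r)$ be independent of $(X_i)$. The one-step estimator $R$ is defined by

$$
\Delta_0=g(X_1),\qquad
\Delta_n=g(\bar X_n)-\frac{g(\bar X_n^{\mathsf O})+g(\bar X_n^{\mathsf E})}{2}\quad(n\ge1),\qquad
R=\frac{\Delta_N}{r\,2^{-kN}}. \tag{1}
$$

**Proposition 2.1.** *Let $p\ge1$, let $X_1\in L^p$ have mean $\mu$, and put $\lambda=2^{k(p-1)}$. Choose any $b\in\mathbf R$ and define $h$ by $g(\mu+z)=g(\mu)+bz+h(z)$. If*

$$T:=\sum_{n\ge0}\lambda^n\,\mathbf E|h(Z_n)|^p<\infty,$$

*then $\mathbf ER=g(\mu)$ and*

$$\mathbf E|R|^p\le r^{1-p}\Big(\mathbf E|g(X_1)|^p+2^{p-1}(1+\lambda)\,T\Big). \tag{2}$$

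*Proof.* Put $e_n=\mathbf E|h(Z_n)|^p$. For $n\ge1$, the affine part of $g$ cancels in $\Delta_n$. Hence $\|\Delta_n\|_p\le\|h(Z_n)\|_p+\|h(Z_{n-1})\|_p$, and so $\mathbf E|\Delta_n|^p\le2^{p-1}(e_n+e_{n-1})$. Conditioning on $N$ gives

$$\mathbf E|R|^p=r^{1-p}\sum_{n\ge0}\lambda^n\,\mathbf E|\Delta_n|^p, \tag{3}$$

and (2) follows.

Since $g(X_1)=g(\mu)+bZ_0+h(Z_0)\in L^p$, the right side of (2) is finite. Thus $R$ is integrable and $\mathbf ER=\sum_n\mathbf E\Delta_n$. The $n$-th partial sum telescopes to $\mathbf Eg(\bar X_n)=g(\mu)+\mathbf Eh(Z_n)$. This tends to $g(\mu)$, because $T<\infty$ and $\lambda\ge1$ force $e_n\to0$. ∎

### 2.2. Recursive rMLMC algorithm for general $D$

READ applies (1) at each depth and draws the $X_i$ from the next depth.

> **Algorithm 1** (Syed and Wang, 2023).
>
> *Input:* a depth $d$, a history $y^{(0:d-1)}$, and parameters $r_d,\dots,r_{D-1}$.
>
> 1. Sample $y^{(d)}$ given $y^{(0:d-1)}$.
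> 2. If $d=D$, return $R_D=g_D(y^{(0:D)})$.
> 3. Otherwise, independently sample $N_d\sim\mathsf{Geo}(r_d)$. Make $2^{N_d}$ independent calls with depth $d+1$ and history $y^{(0:d)}$, and call their outputs $X_1,\dots,X_{2^{N_d}}$.
> 4. Return $R_d$, the estimator (1) with $g=g_d(y^{(0:d)},\cdot)$, $r=r_d$ and $N=N_d$.

Given $y^{(0:d)}$, we regard the $X_i$ as the first terms of an infinite sequence of independent copies of $R_{d+1}$, independent of $N_d$. As in the original analysis, the cost of a run is its number of calls at depth $D$. The total number of calls is at most $D+1$ times this.

### 2.3. Theoretical guarantees

Both theorems assert that $R_d$ has a finite moment of some order $p_d$. With probability $r_d$ we have $N_d=0$, and the output is then $g_d(y^{(0:d)},X_1)/r_d$. Since $N_d$ is independent of $(y^{(0:d)},X_1)$, the assertion implies the **level-zero condition**

$$\big\|g_d(y^{(0:d)},R_{d+1})\big\|_{\pi,p_d}<\infty\qquad\text{for } 0\le d<D. \tag{4}$$

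The printed hypotheses do not imply (4). Take $D=M=1$, $g_1=0$ and $g_0(y,z)=y$, where $y^{(0)}$ is integrable but $\mathbf E|y^{(0)}|^{3/2}=\infty$. Both LBS and LBL hold, yet $R_0=y^{(0)}\mathbf 1\{N_0=0\}/r_0$ has no finite moment of order $3/2$ or more. The gap in the original proofs is that a bound derived for $\Delta_n$ with $n\ge1$ is also applied to $\Delta_0$. Each theorem below includes a simple sufficient condition for (4) that involves only $g_d$ and $\pi$.

#### 2.3.1. The LBS case

**Theorem 2.2.** *Let $p_d=2^{d+1}$ and assume $\|g_D(y^{(0:D)})\|_{\pi,p_D}<\infty$. For each $d<D$, let $g_d$ satisfy LBS, and let $r_d=1-2^{-k_d}$ with*

$$1<k_d<\frac{2^{d+1}}{2^{d+1}-1}.$$

*Then (4) is necessary and sufficient for the following to hold at all depths $0\le d\le D$:*

- $\mathbf E[R_d\mid y^{(0:d-1)}]=\gamma_d(y^{(0:d-1)})$ *for $\pi$-almost every history.*
- *The expected cost of $R_d$ is $\prod_{i=d}^{D-1}\frac{r_i}{2r_i-1}<\infty$.*
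- $\mathbf E_\pi|R_d|^{p_d}<\infty$.

*In particular, these hold if $\|g_d(y^{(0:d)},0)\|_{\pi,p_d}$ and $\|\partial_zg_d(y^{(0:d)},0)\|_{\pi,2p_d}$ are finite for all $d<D$.*

The proof is in Appendix B.

**Corollary 2.3.** *Under the hypotheses of Theorem 2.2 and (4), $\gamma_0$ can be estimated with rMSE at most $\varepsilon$ at expected cost $\mathcal O(\varepsilon^{-2})$.*

*Proof.* The mean of $m$ independent copies of $R_0$ has mean-square error $\operatorname{Var}(R_0)/m$ and expected cost $\mathcal O(m)$. ∎

#### 2.3.2. The LBL case

**Theorem 2.4.** *Let $0<\delta<1/2$ and $p_d=2-\delta/2^d$, and assume $\|g_D(y^{(0:D)})\|_{\pi,2}<\infty$. For each $d<D$, let $g_d$ satisfy LBL, and let $r_d=1-2^{-k_d}$ with*

$$1<k_d<\frac{1-1/p_{d+1}}{1-1/p_d}. \tag{5}$$

*Then (4) is necessary and sufficient for the three conclusions of Theorem 2.2, with these $p_d$, to hold at all depths. In particular, they hold if $\|g_d(y^{(0:d)},0)\|_{\pi,p_d}<\infty$ for all $d<D$.*

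The proof is in Appendix C. The upper limit for $k_d$ given by Syed and Wang is

$$\frac{2^{d+2}-3\delta}{2^{d+3}-3\delta}\cdot\frac{2^{d+1}-\delta}{2^d-\delta}=\frac{1-1/q_d}{1-1/p_d},\qquad q_d=\frac{p_d+p_{d+1}}2<p_{d+1}.$$

So (5) strictly contains their range.

**Corollary 2.5.** *Under the hypotheses of Theorem 2.4 and (4), the mean of $m$ independent copies of $R_0$ has mean absolute error $o(m^{-1/(2+2\delta)})$. Hence a mean absolute error below $\varepsilon$ is attained at expected cost $\mathcal O(\varepsilon^{-2(1+\delta)})$.*

*Proof.* By Lemma A.2 with $q=2-\delta$, the error is $\mathcal O(m^{-(1-\delta)/(2-\delta)})$. For $0<\delta<1/2$, we have $(1-\delta)/(2-\delta)>1/(2+2\delta)$. ∎

## 3. Further discussions

A sharper inequality than Lemma A.1 could not enlarge the range of $k_d$ in Theorem 2.2. Take $g(z)=z^2$ and $\operatorname{Var}(X_1)=\sigma^2>0$. Then $\mathbf E\Delta_n=-\sigma^22^{-n}$ for $n\ge1$, so $\mathbf E|\Delta_n|^p\ge\sigma^{2p}2^{-np}$. The series (3) therefore diverges whenever $k\ge p/(p-1)$.

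Lemma A.1 also holds for random vectors, with $|Z_n|^2$ in place of $Z_n^2$ and no dependence on the dimension. The only change in the proof is to bound the cross term $\langle U,V\rangle$ by $|U|\,|V|$.

## Appendix A. Auxiliary results

Recall that $Z_n$ is the mean of $2^n$ i.i.d. centered random variables.

**Lemma A.1.** *For integers $n,j\ge0$ with $\|Z_0^2\|_{2^j}<\infty$,*

$$\|Z_n^2\|_{2^j}\le(n+1)^j\,2^{-n}\,\|Z_0^2\|_{2^j}.$$

*Proof.* Put $u(n,j)=2^n\|Z_n^2\|_{2^j}$. We show $u(n,j)\le(n+1)^ju(0,j)$ by induction on $n$. It is trivial for $n=0$, and it holds for $j=0$ because variances add.

Let $j\ge1$. Write $2Z_{n+1}=U+V$, where $U,V$ are independent copies of $Z_n$, so that

$$4Z_{n+1}^2=U^2+V^2+2UV .$$

By independence, $\|UV\|_{2^j}=\|Z_n\|_{2^j}^2=\|Z_n^2\|_{2^{j-1}}$. The triangle inequality in $L^{2^j}$ therefore gives Pascal's recurrence

$$u(n+1,j)\le u(n,j)+u(n,j-1).$$

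By the induction hypothesis and $u(0,j-1)\le u(0,j)$, the right side is at most

$$\big[(n+1)^j+(n+1)^{j-1}\big]u(0,j)\le(n+2)^ju(0,j).\qquad∎$$

The next lemma is not used for Theorem 2.2.

**Lemma A.2.** *Let $1\le q\le2$, and let $\xi_1,\dots,\xi_m\in L^q$ be i.i.d. and centered. Then*

$$\Big\|\frac1m\sum_i\xi_i\Big\|_q\le2\,m^{-(1-1/q)}\|\xi_1\|_q.$$

*Proof.* Let $(\xi_i')$ be an independent copy of $(\xi_i)$, and put $W_i=\xi_i-\xi_i'$. The $W_i$ are independent and symmetric. Given $(|W_i|)_i$, their sum therefore has second moment $\sum_iW_i^2$. Apply Jensen's inequality given $(\xi_i)$, then Jensen's inequality given $(|W_i|)$, and then subadditivity of $t^{q/2}$:

$$\mathbf E\Big|\sum_i\xi_i\Big|^q\le\mathbf E\Big|\sum_iW_i\Big|^q\le\mathbf E\Big(\sum_iW_i^2\Big)^{q/2}\le m\,\mathbf E|W_1|^q\le2^qm\,\mathbf E|\xi_1|^q.\qquad∎$$

## Appendix B. Proof of Theorem 2.2

Necessity of (4) was shown in Section 2.3. For sufficiency we use backward induction on $d$.

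**Case 1: $d=D$.** The output $g_D(y^{(0:D)})$ has cost $1$. It has a finite $p_D$-th moment by hypothesis, and its conditional mean is $\gamma_D$ by definition.

**Case 2: $0\le d<D$.** Assume the three conclusions at depth $d+1$, and write $p=p_d$.

*Finite cost.* Since $k_d>1$, we have $r_d>1/2$. The expected cost at depth $d$ is that at depth $d+1$ multiplied by

$$\mathbf E\,2^{N_d}=\sum_{n\ge0}r_d(2-2r_d)^n=\frac{r_d}{2r_d-1}.$$

*Finite moment.* Fix $y=y^{(0:d)}$, and write $\mathbf E_y$ for expectation given $y$. For almost every $y$, the $X_i$ are i.i.d. with mean $\mu=\gamma_{d+1}(y)$ and have a finite moment of order $p_{d+1}=2p$. We apply Proposition 2.1 under $\mathbf E_y$, with $g=g_d(y,\cdot)$ and $b=g'(\mu)$.

Taylor's theorem gives $|h(z)|\le K_dz^2/2$. By Lemma A.1 with $j=d+1$, and since $\mathbf E_y|Z_0|^{2p}\le4^p\,\mathbf E_y|X_1|^{2p}$,

$$\mathbf E_y|h(Z_n)|^p\le(2K_d)^p\,(n+1)^{(d+1)p}\,2^{-np}\,\mathbf E_y|X_1|^{2p}. \tag{6}$$

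The upper bound on $k_d$ says exactly that $\lambda=2^{k_d(p-1)}<2^p$. Hence $T\le C\,\mathbf E_y|X_1|^{2p}<\infty$, where $C$ does not depend on $y$. Integrating (2) over $y$ gives, for a constant $C'$,

$$\mathbf E_\pi|R_d|^p\le r_d^{1-p}\,\mathbf E_\pi\big|g_d(y^{(0:d)},R_{d+1})\big|^p+C'\,\mathbf E_\pi|R_{d+1}|^{2p}.$$

This is finite by (4) and the induction hypothesis.

*Unbiasedness.* The same application of Proposition 2.1 gives $\mathbf E_yR_d=g_d(y,\gamma_{d+1}(y))$. Since $R_d$ is integrable, so is the right side. Conditioning on $y^{(0:d-1)}$ gives $\mathbf E[R_d\mid y^{(0:d-1)}]=\gamma_d(y^{(0:d-1)})$ almost surely. This completes the induction.

For the last sentence of the theorem, note that the step at depth $d$ uses (4) only at that depth, when $\|R_{d+1}\|_{\pi,2p}<\infty$ is already known. That instance of (4) then follows from the Cauchy–Schwarz inequality and

$$|g_d(y,z)|\le|g_d(y,0)|+|\partial_zg_d(y,0)|\,|z|+K_dz^2/2.\qquad∎$$

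## Appendix C. Proof of Theorem 2.4

We repeat the induction of Appendix B with a replacement for (6). Put $p=p_d$ and $q=p_{d+1}$, so that $1<p<q<2$. Take $b=0$, which gives $|h(z)|\le L_d|z|$. Under $\mathbf E_y$, use $\|Z_n\|_p\le\|Z_n\|_q$, then Lemma A.2 with $m=2^n$, and then $\|Z_0\|_q\le2\|X_1\|_q$:

$$\mathbf E_y|h(Z_n)|^p\le(4L_d)^p\,2^{-np(1-1/q)}\big(\mathbf E_y|X_1|^q\big)^{p/q}.$$

The upper bound in (5) says exactly that $\lambda<2^{p(1-1/q)}$. Hence $T\le C\,(1+\mathbf E_y|X_1|^q)$, where $C$ does not depend on $y$. This bound is integrable over $y$ by the induction hypothesis, so (2) and (4) give $\mathbf E_\pi|R_d|^p<\infty$.

The base case, the cost and the unbiasedness are proved as before. The last sentence of the theorem also follows as before, now from $|g_d(y,z)|\le|g_d(y,0)|+L_d|z|$. ∎
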